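# A law of addition of errors for warped Rao-Fisher metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rao-Fisher metric of an invariant location-scale model on an irreducible symmetric space $M$ is a warped metric, whose warping coefficient $\beta$ defines a generalised Mahalanobis distance. This paper asks what happens to $\beta$ when two models are composed, so that an observation from the first becomes the location parameter of the second. In Euclidean space, $1/\beta^2$ is superadditive, by Stam's inequality. This fails on every symmetric space of non-compact type. The main theorem states that $1/(\beta^2-\beta_\infty^2)$ is superadditive instead, where $\beta_\infty^2=h^2/\dim M$ and $h$ is the volume entropy of $M$. The theorem holds in every rank, and its constants are optimal. It is accompanied by an entropy power inequality, in which the rank of $M$ replaces the dimension. As applications, the Mahalanobis distance after $n$ successive errors is shown to approach its limit at the exact order $1/n$, and two-sided bounds are obtained for the Fisher information of the heat kernel.

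## I. Introduction

Said, Bombrun and Berthoumieu [1] proved that an invariant location-scale model $p(x|\bar x,\sigma)$, on an irreducible Riemannian symmetric space $M$, has a warped Rao-Fisher metric,

$$
ds^2=\alpha^2(\sigma)\,d\sigma^2+\beta^2(\sigma)\,ds_M^2,\qquad 
\beta^2=\frac{\mathbb E\,\|\nabla_{\bar x}\log p\|^2}{\dim M}. \tag{1}
$$

They called $\beta(\sigma)\,d(\bar x,\bar y)$ the generalised Mahalanobis distance. For the isotropic normal model, $1/\beta^2$ is the variance, so it adds up when one error is followed by another. For other Euclidean models it is superadditive, by the inequality of Stam [2], [3].

Does the generalised Mahalanobis distance obey a law of this kind? The question makes sense because errors on $M$ can be composed: draw $y$ from $p(\cdot|\bar x)$, and then draw $z$ from $q(\cdot|y)$. The resulting model $p*q$ is again invariant.

The Euclidean law cannot hold as it stands. If the volume of balls in $M$ grows at an exponential rate $h>0$, the bottom of the spectrum of the Laplacian is $h^2/4$. This forces $\beta^2\ge\beta_\infty^2=h^2/\dim M$, however many errors are composed. The main result, Theorem 1 of Section III, shows that subtracting this constant is the only correction needed:

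$$
\frac1{\beta^2(p*q)-\beta_\infty^2}\;\ge\;\frac1{\beta^2(p)-\beta_\infty^2}+\frac1{\beta^2(q)-\beta_\infty^2}. \tag{2}
$$

As in Blachman's proof [3], the score of $p*q$ is written in two ways as a conditional expectation. In Euclidean space, the two scores which appear are uncorrelated. In negative curvature, they are compared by parallel transport, and this makes them correlated. The new step is to compute their correlation exactly, and then to bound it by $h^2$ using the root system of $M$.

Section IV applies Theorem 1 to the generalised Mahalanobis distance, and to the models of [1]. Section V gives the entropy power inequality, Theorem 2, whose proof is more elementary. Section VI studies long chains of errors and the heat kernel model, and shows that both theorems are optimal.

The closest earlier work concerns groups. Johnson and Suhov [4] studied entropy and convolution on compact groups. Chirikjian [5] studied Fisher information under convolution on unimodular Lie groups, and discussed the obstacles to an entropy power inequality there. Entropy power inequalities for compact groups appear in [6], and Stam's inequality for finite free convolution in [7]. Lim and Luo [8] estimated the Fisher information of the heat kernel on three-dimensional hyperbolic space. The passage to a solvable subgroup in Section V is in the spirit of the non-abelian Brunn-Minkowski inequality of Jing, Tran and Zhang [9].

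To the author's knowledge, (2) is new even for the hyperbolic plane. For spaces of compact type, where $h=0$, it is a direct adaptation of the classical argument, included for completeness.

## II. Background on symmetric spaces

The symmetric space $M$ is assumed to be either of compact type, or simply connected with non-positive sectional curvature. These are called the *compact case* and the *non-positive case*. The second allows a Euclidean factor. The structural facts recalled here are standard [10].

Write $M=G/K$, where $G$ is the connected group generated by the transvections, and $K$ is the stabiliser of a point $o$. A probability density $p$ on $M$ is *isotropic* if it is $K$-invariant. It defines a $G$-invariant kernel by $p(y|x)=p(g^{-1}\cdot y)$, where $x=g\cdot o$. An invariant location-scale model provides one such density for each $\sigma$. The composition

$$
(p*q)(z|x)=\int_M p(y|x)\,q(z|y)\,dy
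$$

is associative and commutative. Since $G$ is unimodular, every $G$-invariant function $F$ on $M\times M$ satisfies

$$
\int_M F(o,y)\,dy=\int_M F(x,o)\,dx, \tag{3}
$$

provided one side converges absolutely. The Fisher information of $p$ is

$$
I(p)=4\int_M\|\nabla\sqrt p\,\|^2=\int_{p>0}\frac{\|\nabla p\|^2}{p},
$$

with $I(p)=\infty$ if $\sqrt p$ is not in the Sobolev space $W^{1,2}(M)$. The *reduced information* is

$$
J(p)=I(p)-h^2 ,
$$

where $h=0$ in the compact case. The rest of this section concerns the non-positive case.

**Polar coordinates.** Let $\mathfrak g=\mathfrak k+\mathfrak p$, with $\mathfrak p=T_oM$. Let $\mathfrak a\subset\mathfrak p$ be a maximal abelian subspace, whose dimension $\ell$ is the rank of $M$. Roots are regarded as vectors of $\mathfrak a$, so that $\lambda(a)=\langle\lambda,a\rangle$. Sums over $\lambda$ run over the positive roots. Their multiplicities are $m_\lambda\ge1$, and $m_{2\lambda}=0$ if $2\lambda$ is not a root. Then

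$$
2\rho=\sum_\lambda m_\lambda\lambda,\qquad h=\|2\rho\|.
$$

Each $x\in M$ is of the form $k\cdot\mathrm{Exp}(x^+)$, for a unique $x^+$ in the closed positive chamber. In these coordinates, the volume density is a constant multiple of $\prod_\lambda\sinh^{m_\lambda}\lambda(x^+)$. If $f$ is $K$-invariant and $a$ is regular, the gradient of $f$ at $\mathrm{Exp}(a)$ is tangent to the flat $\mathrm{Exp}(\mathfrak a)$, and

$$
\Delta f=\Delta_{\mathfrak a}f+\langle c(a),\nabla_{\mathfrak a}f\rangle,\qquad c(a)=\sum_\lambda m_\lambda\coth\lambda(a)\,\lambda . \tag{4}
$$

The following classical identity is an equivalent form of [11, Part I, Theorem 2.1.1]:

$$
\|c(a)\|^2=h^2+\sum_\lambda\frac{m_\lambda(m_\lambda+2m_{2\lambda})\|\lambda\|^2}{\sinh^2\lambda(a)}. \tag{5}
$$

**Horospherical coordinates.** Let $N$ be the nilpotent group of the negative roots. The group $S=N\exp(\mathfrak a)$ acts simply transitively on $M$, so $x=u\exp(b(x))\cdot o$ for unique $u\in N$ and $b(x)\in\mathfrak a$. The map $b:M\to\mathfrak a$ is a Riemannian submersion, and $\Delta b=2\rho$. If $B=\langle2\rho,b\rangle$, then

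$$
\|\nabla B\|=h,\qquad \Delta B=h^2,\qquad e^{-B}dx=du\,db, \tag{6}
$$

where $du\,db$ is a right Haar measure on $S$.

Let $s,s'\in S$ be independent, and suppose that $Y=s\cdot o$ and $Y'=s'\cdot o$ have isotropic densities $p$ and $q$. Then

$$
ss'\cdot o\ \text{ has density }\ p*q,\qquad b(ss'\cdot o)=b(Y)+b(Y'). \tag{7}
$$

Say that $p$ has finite second moment if $\mathbb E\,d^2(o,Y)<\infty$. In this case, $\Sigma(p)$ denotes the covariance matrix of $b(Y)$. It is positive definite, and it is additive under composition by (7).

**Proposition 1.** *In the non-positive case, $J(p)>0$. If $p$ has finite second moment, then $J(p)\ge\operatorname{tr}\Sigma(p)^{-1}$.*

**Proof:** assume $I(p)<\infty$, and put $\Lambda=\nabla\log p+\nabla B$. On a complete manifold, if a vector field and its divergence are integrable, the divergence has integral zero. Applied to $p\nabla B$, this gives $\int\langle\nabla p,\nabla B\rangle=-h^2$. Hence $\mathbb E\|\Lambda\|^2=J(p)$. If this vanished, $p$ would be a multiple of $e^{-B}$, which is not integrable by (6).

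The second claim is a Cramér-Rao bound. For a unit vector $\nu\in\mathfrak a$, let $f=\langle\nu,b-\mathbb E\,b(Y)\rangle$. Since $\Delta f=\langle\nabla B,\nabla f\rangle$, the divergence of $pf\nabla f$ is $p\,(1+f\langle\Lambda,\nabla f\rangle)$. Integration and the Cauchy-Schwarz inequality give

$$
1\le\mathbb E f^2\cdot\mathbb E\langle\Lambda,\nabla f\rangle^2 .
$$

Let $\nu$ run over an orthonormal eigenbasis of $\Sigma(p)$. The corresponding gradients $\nabla f$ are orthonormal, so dividing by $\mathbb Ef^2$ and summing gives the claim. ∎

## III. Composition of location-scale models

The following theorem covers both the compact and the non-positive case. Irreducibility is not required.

**Theorem 1.** *Let $p$ and $q$ be isotropic densities with finite Fisher information. For every $\theta\in[0,1]$,*

$$
I(p*q)\le\theta^2I(p)+(1-\theta)^2I(q)+2\theta(1-\theta)\,h^2. \tag{8}
$$

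*Equivalently, with the convention $1/0=\infty$,*

$$
\frac1{J(p*q)}\ge\frac1{J(p)}+\frac1{J(q)}. \tag{9}
$$

**Remark 1:** if $M$ is Euclidean, then $G$ is the group of translations and every density is isotropic. Thus (9) contains Stam's inequality in full generality. ∎

**Proof of Theorem 1:** subtracting $h^2$ from (8) turns it into $J(p*q)\le\theta^2J(p)+(1-\theta)^2J(q)$. Minimising over $\theta$ shows that (8) and (9) are equivalent.

*Reduction to smooth densities:* approximate $\sqrt p$ in $W^{1,2}(M)$ by smooth functions of compact support. Average these over $K$, square them and normalise. This gives smooth, compactly supported isotropic densities $p_j$, with $p_j\to p$ in $L^1$ and $I(p_j)\to I(p)$. Do the same for $q$. Then $p_j*q_j\to p*q$ in $L^1$, so the square roots converge in $L^2$. Lower semicontinuity of the Dirichlet integral gives $I(p*q)\le\liminf I(p_j*q_j)$.

It can therefore be assumed that $p$ and $q$ are smooth, with compact support. Being non-negative, they have zero gradient wherever they vanish. Put $r=p*q$. Let $Y$ have density $p$, and let $Z$ have density $q(\cdot|Y)$ given $Y$.

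*The non-positive case:* denote by $\Pi_{xz}:T_xM\to T_zM$ parallel transport along the geodesic from $x$ to $z$. Let $\Phi$ be the $G$-invariant function on $M\times M$ given by

$$
\Phi(o,\mathrm{Exp}\,a)=2\sum_\lambda m_\lambda\log\cosh\frac{\lambda(a)}2,\qquad a\in\mathfrak a. \tag{10}
$$

Appendix A shows that $\Phi$ is smooth and symmetric, and proves the following three statements:

$$
\nabla_zF(x,z)=-\Pi_{xz}\nabla_xF(x,z)\quad\text{for every smooth $G$-invariant }F, \tag{11a}
$$

$$
\operatorname{div}_z(\Pi_{xz}w)=\langle\nabla_z\Phi(x,z),\Pi_{xz}w\rangle\quad\text{for every }w\in T_xM, \tag{11b}
$$

$$
\kappa(x,z):=\Delta_x\Phi(x,z)\le h^2. \tag{11c}
$$

Consider two random vectors in $T_ZM$,

$$
V_1=-\Pi_{oZ}\,\nabla_x\log p(Y|x)\big|_{x=o},\qquad V_2=\nabla_z\log q(z|Y)\big|_{z=Z}.
$$

Then $\mathbb E\|V_2\|^2=I(q)$, and $\mathbb E\|V_1\|^2=I(p)$ by (11a) applied to $p$. Differentiate the integral which defines $r(z|x)$, first in $z$ and then in $x$. Using (11a) for $r$, this gives

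$$
\mathbb E[V_2\,|\,Z]=\nabla\log r(Z)=\mathbb E[V_1\,|\,Z].
$$

By Jensen's inequality,

$$
I(r)\le\mathbb E\|\theta V_1+(1-\theta)V_2\|^2
=\theta^2I(p)+(1-\theta)^2I(q)+2\theta(1-\theta)\,\mathbb E\langle V_1,V_2\rangle. \tag{12}
$$

The last expectation equals $\int F(o,y)\,dy$, for the $G$-invariant function

$$
F(x,y)=-\int_M\big\langle\Pi_{xz}\nabla_xp(y|x),\nabla_zq(z|y)\big\rangle\,dz .
$$

Integrate by parts in $z$ using (11b), and then apply (11a) to $\Phi$. This yields

$$
F(x,y)=-\int_M\big\langle\nabla_xp(y|x),\nabla_x\Phi(x,z)\big\rangle\,q(z|y)\,dz .
$$

By (3), the integral over $y$ may be replaced with an integral over $x$. A second integration by parts, now in $x$, and a second use of (3), give

$$
\mathbb E\langle V_1,V_2\rangle=\iint p(o|x)\,\kappa(x,z)\,q(z|o)\,dx\,dz=\int_M\kappa(o,z)\,r(z)\,dz. \tag{13}
$$

This is at most $h^2$ by (11c), so (12) implies (8).

*The compact case:* extend the metric of $\mathfrak p$ to an $\mathrm{Ad}(G)$-invariant scalar product on $\mathfrak g$, with $\mathfrak k\perp\mathfrak p$. Let $(\xi_j)$ be an orthonormal basis, acting on $M$ by Killing fields. Then $\sum_j(\xi_jf)^2=\|\nabla f\|^2$ at $o$, and hence everywhere by invariance. Also, $\xi_j^xF=-\xi_j^zF$ for every $G$-invariant function $F(x,z)$, where the superscript indicates the variable differentiated.

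Replace $V_1$ and $V_2$ by the vectors with components $-\xi_j^x\log p(Y|x)|_{x=o}$ and $\xi_j^z\log q(z|Y)|_{z=Z}$. Given $Z$, both have conditional expectation $(\xi_j\log r(Z))_j$, so (12) still holds. Killing fields are divergence-free, so $\mathbb E[V_2|Y]=0$. As $V_1$ depends only on $Y$, the last term in (12) vanishes. ∎

**Remark 2:** the function $\kappa$ is bounded, by (21) below. Therefore (13) survives the approximation, and $h^2$ in (8) can be replaced by the mean of $\kappa(o,\cdot)$ under $p*q$. On hyperbolic space of dimension $m$ and curvature $-1$, where $h=m-1$,

$$
\kappa(x,z)=\frac{m-1}2\left(m+(m-2)\tanh^2\frac{d(x,z)}2\right).
$$

In particular, on the hyperbolic plane, the correlation (13) equals $h^2=1$ whatever the two densities are. ∎

## IV. The generalised Mahalanobis distance

Let $M$ be irreducible. The gradients of $p(x|\bar x)$ in $x$ and in $\bar x$ have the same norm, by (11a) or its compact counterpart. Thus (1) reads $\beta^2(p)=I(p)/\dim M$. Write $d_p=\beta(p)\,d$ for the generalised Mahalanobis distance, and put $d_\infty=\beta_\infty d$.

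**Proposition 2.** *Under the assumptions of Theorem 1, inequality (2) holds. Equivalently, at any pair of distinct points of $M$,*

$$
\frac1{d_{p*q}^2-d_\infty^2}\ge\frac1{d_p^2-d_\infty^2}+\frac1{d_q^2-d_\infty^2}.
$$

**Proof:** substitute $J(p)=(\beta^2(p)-\beta_\infty^2)\dim M$ into (9). ∎

**Remark 3:** for $M$ of non-compact type, $\beta_\infty^2\,ds_M^2$ is the Fisher metric of the family of Poisson kernels [12], [13]. So $d_\infty$ measures the information which an observation at infinity still carries about $\bar x$. The excess over this information is what obeys the Euclidean law. ∎

**Remark 4:** in the non-positive case, let $M$ have de Rham factors $M_j$, with volume entropies $h_j$. Define $I_j(p)$ using only the component of the gradient along $M_j$. Parallel transport preserves these components, and $\Phi$ is the sum of the functions (10) of the factors. Projecting $V_1$ and $V_2$ onto $TM_j$ in the above proof therefore gives (8) with $I_j$ and $h_j$ in place of $I$ and $h$. For the multiply-warped metrics of [1], each warping coefficient thus satisfies its own law of addition. ∎

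**The von Mises-Fisher model.** On $S^{m-1}$, take $p\propto\exp(\eta\langle x,\bar x\rangle)$, and let $A(\eta)=\mathbb E\langle x,\bar x\rangle$. Then $I(p)=-\mathbb E\,\Delta\log p=(m-1)\eta A(\eta)$. After errors with concentrations $\eta_1,\dots,\eta_n$, the composed model satisfies

$$
\frac1{\beta^2}\ge\sum_{i=1}^n\frac1{\eta_iA(\eta_i)}.
$$

**The Riemannian Gaussian model.** Let $M$ be the space of real $m\times m$ covariance matrices of determinant one, with metric $\operatorname{tr}[(x^{-1}dx)^2]$. The composition of independent isotropic matrices $Y$ and $Y'$ is $Y^{1/2}Y'Y^{1/2}$. The positive roots are $(a_i-a_j)/2$ for $i<j$, each with multiplicity one, so

$$
h^2=\frac{m(m^2-1)}{12},\qquad\beta_\infty^2=\frac{m(m+1)}{6(m+2)}.
$$

A Riemannian Gaussian density with scale $\sigma_i$ has $\beta_i^2=\mathbb E\,d^2(x,\bar x)/(\sigma_i^4\dim M)$. The composition of $n$ such densities satisfies

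$$
\beta_\infty^2<\beta^2\le\beta_\infty^2+\Big(\sum_{i=1}^n\frac1{\beta_i^2-\beta_\infty^2}\Big)^{-1}.
$$

## V. The entropy power inequality

From here on, only the non-positive case is considered. For an isotropic density $p$ with finite second moment, define the entropy and the *reduced entropy* by

$$
H(p)=-\int_Mp\log p,\qquad \widetilde H(p)=H(p)-\int_M p\,B .
$$

The subtracted term is Furstenberg's boundary entropy [14]. It is additive under composition, by (7).

**Theorem 2.** *If $p$ and $q$ are isotropic, with finite entropies and finite second moments, then*

$$
e^{2\widetilde H(p*q)/\ell}\ge e^{2\widetilde H(p)/\ell}+e^{2\widetilde H(q)/\ell}, \tag{14}
$$

*where $\ell$ is the rank of $M$. Moreover, for a constant $C$ depending only on $M$,*

$$
\widetilde H(p)\le\frac\ell2\log\big(1+\operatorname{tr}\Sigma(p)\big)+C. \tag{15}
$$

**Proof:** use the notation of (7), and put $b=b(Y)$ and $b'=b(Y')$. Appendix B proves (15), and shows that the Euclidean entropies $H(b)$ and $H(b')$ are finite.

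By (6), $\widetilde H(p)$ is the entropy of $s$ relative to right Haar measure. Given $s'$, the product $ss'$ is a right translate of $s$, and has this same entropy. Writing $\mathrm{MI}$ for mutual information, the data processing inequality gives

$$
\widetilde H(p*q)-\widetilde H(p)=\mathrm{MI}(s';ss')\ge \mathrm{MI}(b';b+b')=H(b+b')-H(b).
$$

Since $p*q=q*p$, the same argument gives $\widetilde H(p*q)-\widetilde H(q)\ge H(b+b')-H(b')$. Consequently,

$$
\frac{e^{2\widetilde H(p)/\ell}+e^{2\widetilde H(q)/\ell}}{e^{2\widetilde H(p*q)/\ell}}\le\frac{e^{2H(b)/\ell}+e^{2H(b')/\ell}}{e^{2H(b+b')/\ell}}\le1 .
$$

The last step is the Shannon-Stam inequality [2], [3] for the independent vectors $b,b'$ in $\mathbb R^\ell$. ∎

## VI. Accumulation of errors

Let $p^{*n}$ denote the composition of $n$ copies of $p$.

**Proposition 3.** *Let $p$ be isotropic, with finite Fisher information and finite second moment. Then*

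$$
\frac{\operatorname{tr}\Sigma(p)^{-1}}n\le I(p^{*n})-h^2\le\frac{I(p)-h^2}n, \tag{16}
$$

*and $nJ(p^{*n})$ converges to a finite positive limit. Furthermore,*

$$
H(p^{*n})=n\int_Mp\,B+\frac\ell2\log n+O(1). \tag{17}
$$

**Proof:** the lower bound in (16) is Proposition 1, since $\Sigma(p^{*n})=n\Sigma(p)$. By Theorem 1, the sequence $1/J(p^{*n})$ is superadditive. This gives the upper bound, and also the convergence, by Fekete's lemma.

By the Sobolev embedding, $p\in L^{1+\varepsilon}$ for some $\varepsilon>0$. Together with the second moment, this makes $H(p)$ finite. Iterating (14) gives $\widetilde H(p^{*n})\ge\widetilde H(p)+\frac\ell2\log n$, and (15) gives the matching upper bound. ∎

For irreducible $M$, (16) says that $d_{p^{*n}}^2-d_\infty^2$ is of exact order $1/n$. It also shows that the preceding inequalities cannot be improved.

**Proposition 4.** *On every $M$ in the non-positive case:*

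1. *the constant $h^2$ in (8) cannot be decreased;*
2. *the right-hand sides of (9) and (14) cannot be multiplied by a constant greater than $1$;*
3. *the number $\ell$ in (14) cannot be increased.*

**Proof:** fix a smooth, compactly supported isotropic density $p$ with finite Fisher information. Suppose (8) holds with a constant $C$ in place of $h^2$. Apply it to two copies of $p^{*n}$, with $\theta=1/2$, and let $n\to\infty$. By (16), $h^2\le h^2/2+C/2$, which proves the first claim.

By Proposition 3, both $1/J(p^{*n})$ and $e^{2\widetilde H(p^{*n})/\ell}$ are $O(n)$. A factor greater than $1$ would make them grow faster than this along $n=2^k$.

Finally, (14) with $\ell'>\ell$ would give $\widetilde H(p^{*n})\ge\widetilde H(p)+\frac{\ell'}2\log n$, contrary to (17). ∎

The heat kernels $\gamma_t$, which solve $\partial_t\gamma_t=\Delta\gamma_t$, form a location-scale model closed under composition: $\gamma_t*\gamma_{t'}=\gamma_{t+t'}$. Its information is controlled by the rank on one side, and by the dimension on the other.

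**Proposition 5.** *For every $t>0$,*

$$
\frac{\ell}{2t}\le I(\gamma_t)-h^2\le\frac{\dim M}{2t}. \tag{18}
$$

*As $t\to\infty$, one has $I(\gamma_t)=h^2+\ell/(2t)+o(1/t)$.*

**Proof:** under Brownian motion on $M$, the coordinate $b$ is a Euclidean Brownian motion with drift $2\rho$ and covariance $2t\,\mathrm{Id}$. The lower bound follows from Proposition 1.

The Ricci curvature of $M$ is bounded below. The Li-Yau inequality [15] therefore states that, for each $\varepsilon>0$, there is a constant $C_\varepsilon$ with

$$
\|\nabla\log\gamma_t\|^2-(1+\varepsilon)\,\partial_t\log\gamma_t\le\frac{(1+\varepsilon)^2\dim M}{2t}+C_\varepsilon .
$$

Integration against $\gamma_t$ bounds $I(\gamma_t)$ by the right-hand side. Then (16) gives

$$
J(\gamma_t)\le\frac{J(\gamma_{t/n})}n\le\frac{(1+\varepsilon)^2\dim M}{2t}+\frac{C_\varepsilon}n .
$$

Let $n\to\infty$ and then $\varepsilon\to0$ to obtain (18).

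The function $1/J(\gamma_t)$ is positive and superadditive, so $tJ(\gamma_t)$ has a limit $L$ as $t\to\infty$. De Bruijn's identity $\frac d{dt}H(\gamma_t)=I(\gamma_t)$, together with $\int\gamma_tB=h^2t$, gives $\frac d{dt}\widetilde H(\gamma_t)=J(\gamma_t)$. Hence $\widetilde H(\gamma_n)\sim L\log n$, and (17) forces $L=\ell/2$. ∎

**Remark 5:** for the heat kernel, the limit of $nJ(p^{*n})$ is thus the lower bound $\operatorname{tr}\Sigma(p)^{-1}$ of (16). It is natural to expect the same for every $p$ in Proposition 3, but this is not proved here. ∎

## References

[1] S. Said, L. Bombrun, Y. Berthoumieu, "Warped Riemannian metrics for location-scale models," arXiv:1707.07163, 2017.

[2] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, 1959.

[3] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

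[4] O. Johnson, Y. Suhov, "Entropy and convergence on compact groups," *J. Theoret. Probab.*, vol. 13, 2000.

[5] G. S. Chirikjian, "Information-theoretic inequalities on unimodular Lie groups," arXiv:0906.0330, 2009.

[6] L. Gavalakis, I. Kontoyiannis, S. M. Sriramu, A. Wagner, "Entropy power inequalities in compact groups," arXiv:2608.22534, 2026.

[7] J. Garza-Vargas, N. Srivastava, Z. Stier, "Finite free information inequalities," arXiv:2602.15822, 2026.

[8] A. P. C. Lim, D. Luo, "Asymptotic estimates on the time derivative of entropy on a Riemannian manifold," arXiv:1011.3979, 2010.

[9] Y. Jing, C.-M. Tran, R. Zhang, "A nonabelian Brunn-Minkowski inequality," *Geom. Funct. Anal.*, vol. 33, 2023.

[10] S. Helgason, *Groups and Geometric Analysis*. Academic Press, 1984.

[11] G. Heckman, H. Schlichtkrull, *Harmonic Analysis and Special Functions on Symmetric Spaces*. Academic Press, 1994.

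[12] G. Besson, G. Courtois, S. Gallot, "Entropies et rigidités des espaces localement symétriques de courbure strictement négative," *Geom. Funct. Anal.*, vol. 5, 1995.

[13] M. Itoh, Y. Shishido, "Fisher information metric and Poisson kernels," *Differential Geom. Appl.*, vol. 26, 2008.

[14] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[15] P. Li, S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.

[16] E. K. Narayanan, A. Pasquale, S. Pusti, "Asymptotics of Harish-Chandra expansions, bounded hypergeometric functions associated with root systems, and applications," *Adv. Math.*, vol. 252, 2014.

## Appendix A. Proof of (11a)–(11c)

Write $\mathfrak p=\mathfrak a\oplus\bigoplus_\lambda\mathfrak p_\lambda$, where $\dim\mathfrak p_\lambda=m_\lambda$ and $(\operatorname{ad}a)^2=\lambda(a)^2$ on $\mathfrak p_\lambda$. Then (10) can be written

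$$
\Phi(o,\mathrm{Exp}\,v)=2\log\det\big(\cosh(\tfrac12\operatorname{ad}v)\big|_{\mathfrak p}\big),\qquad v\in\mathfrak p .
$$

This expression is smooth, $K$-invariant and even in $v$, so $\Phi$ is well defined, smooth and symmetric. In particular, (11c) is equivalent to $\Delta_z\Phi\le h^2$. By invariance and continuity, it suffices to prove each statement for $x=o$ and $z=\mathrm{Exp}(a)$, with $a$ in the open positive chamber.

*Proof of (11a):* the function $F(o,\cdot)$ is $K$-invariant, so $\nabla_zF$ is tangent to the flat $\mathrm{Exp}(\mathfrak a)$. Exchanging the roles of the two points shows the same for $\nabla_xF$. The translations of this flat are induced by elements of $G$, and therefore preserve $F$. Differentiating along them gives

$$
\langle\nabla_xF,v\rangle+\langle\nabla_zF,\Pi_{oz}v\rangle=0\qquad\text{for all }v\in\mathfrak a,
$$

which proves (11a). ∎

*Proof of (11b):* let $W(y)=\Pi_{oy}w$. The curvature tensor is parallel, and at $o$ it is $R(v,v')v''=-[[v,v'],v'']$. For a unit vector $e\in\mathfrak p_\lambda$, consider the family of geodesics

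$$
\Gamma(\varepsilon,t)=\mathrm{Exp}\Big(t\Big(a+\varepsilon\frac{\lambda(a)}{\sinh\lambda(a)}\,e\Big)\Big).
$$

At $\varepsilon=0$, in a parallel frame, the Jacobi field $\partial_\varepsilon\Gamma$ equals $e\,\sinh(t\lambda(a))/\sinh\lambda(a)$. Since $D_tW=0$, one has $D_tD_\varepsilon W=R(\partial_t\Gamma,\partial_\varepsilon\Gamma)W$. Moreover, $D_\varepsilon W=0$ at $t=0$. Integrating over $t\in[0,1]$,

$$
\Pi_{zo}\nabla_{\Pi_{oz}e}W=\frac{\tanh(\lambda(a)/2)}{\lambda(a)}\,R(a,e)w. \tag{19}
$$

For $e\in\mathfrak a$, the corresponding derivative is zero, because $R(a,e)=0$.

Write $e\in\mathfrak p_\lambda$ as $X-\vartheta X$, where $X$ is a root vector for $\lambda$ and $\vartheta$ is the Cartan involution. Then $[[a,e],e]=-2\lambda(a)[X,\vartheta X]$, which belongs to $\mathfrak a$. By the symmetries of $R$, its scalar product with $a'\in\mathfrak a$ is $\langle[a',[a,e]],e\rangle=\lambda(a)\lambda(a')$. Thus $[[a,e],e]=\lambda(a)\lambda$, and

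$$
\langle R(a,e)w,e\rangle=-\langle R(a,e)e,w\rangle=\lambda(a)\langle\lambda,w\rangle .
$$

Taking the trace in (19) now gives

$$
\operatorname{div}W(z)=\langle\tau,w\rangle,\qquad \tau=\sum_\lambda m_\lambda t_\lambda\lambda,\qquad t_\lambda=\tanh\frac{\lambda(a)}2. \tag{20}
$$

By (10), $\nabla_z\Phi=\Pi_{oz}\tau$, and (11b) follows. ∎

*Proof of (11c):* by (4) and (10),

$$
\Delta_z\Phi=\frac12\sum_\lambda m_\lambda\|\lambda\|^2(1-t_\lambda^2)+\langle\tau,c(a)\rangle .
$$

The identity $\coth(y/2)=2\coth y-\tanh(y/2)$ gives $c(a/2)=2c(a)-\tau$. Hence

$$
4\langle\tau,c(a)\rangle=\|\tau\|^2+4\|c(a)\|^2-\|c(a/2)\|^2 .
$$

Apply (5) at $a$ and at $a/2$, and use $4\sinh^{-2}y-\sinh^{-2}(y/2)=-\cosh^{-2}(y/2)$. The result is

$$
4\,\Delta_z\Phi=3h^2+\|\tau\|^2+\sum_\lambda m_\lambda(2-m_\lambda-2m_{2\lambda})\|\lambda\|^2(1-t_\lambda^2). \tag{21}
$$

Let $\epsilon_\lambda=\pm1$ be independent random signs with means $t_\lambda$, and put $v=\sum_\lambda\epsilon_\lambda m_\lambda\lambda$. Then

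$$
\mathbb E\|v\|^2=\|\tau\|^2+\sum_\lambda m_\lambda^2\|\lambda\|^2(1-t_\lambda^2).
$$

Since $m_\lambda\ge1$, one has $2-m_\lambda-2m_{2\lambda}\le m_\lambda$. Therefore $4\,\Delta_z\Phi\le3h^2+\mathbb E\|v\|^2$.

It remains to show that $\|v\|\le h$ for every choice of signs. The function $a\mapsto\sum_\lambda m_\lambda|\lambda(a)|$ is invariant under the Weyl group, and equals $\langle2\rho,a\rangle$ on the positive chamber. It is therefore at most $h\|a\|$ everywhere. Consequently,

$$
\|v\|^2=\sum_\lambda\epsilon_\lambda m_\lambda\lambda(v)\le\sum_\lambda m_\lambda|\lambda(v)|\le h\|v\| ,
$$

as required. ∎

## Appendix B. Completion of the proof of Theorem 2

Here $Y$ has density $p$, and $C$ denotes constants which depend only on $M$.

*Finiteness of $H(b(Y))$:* since $\|b(x)\|\le d(o,x)$, the vector $b(Y)$ has finite second moment, so $H(b(Y))<\infty$.

For the lower bound, let $\omega$ be the probability density proportional to $e^{-d^2(o,x)}$. Its image under $b$ has density

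$$
\omega_b(a)=e^{\langle2\rho,a\rangle}\int_N\omega(u\exp(a)\cdot o)\,du .
$$

Replacing $a$ by $a'$, with $\|a-a'\|\le1$, moves $u\exp(a)\cdot o$ by at most $1$, and changes the exponential factor by at most $e^h$. Averaging over such $a'$ gives

$$
\omega_b(a)\le C\int_Me^{-(d(o,x)-1)_+^2}\,dx<\infty .
$$

The relative entropy $D(p\|\omega)$ is finite by assumption, and does not increase under $b$. Hence $-H(b(Y))\le D(p\|\omega)+\log\sup\omega_b<\infty$. ∎

*Proof of (15):* the following bound for spherical functions is contained in [16]. If $\langle\lambda,\nu\rangle>0$ for all positive roots, there is a constant $C_\nu$ such that

$$
\int_Ke^{\langle\nu-\rho,\,b(k\cdot x)\rangle}\,dk\le C_\nu\,e^{\langle\nu-\rho,\,x^+\rangle}\qquad\text{for all }x\in M.
$$

On a Euclidean factor, $b(x)$ and $x^+$ coincide, so such a factor does not affect the bound.

Apply it with $\nu=\rho\pm\varepsilon e_i$, where $(e_i)$ is an orthonormal basis of $\mathfrak a$ and $\varepsilon$ is small. Since $p$ is isotropic, each coordinate of $b(Y)-Y^+$ has exponential moments of orders $\pm\varepsilon$ bounded by $C$. In particular,

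$$
\mathbb E\,\|b(Y)-Y^+\|^2\le C. \tag{22}
$$

The polar volume density is at most $Ce^{\langle2\rho,x^+\rangle}$, so $H(p)\le H(Y^+)+\mathbb E\langle2\rho,Y^+\rangle+C$. By (22), this gives $\widetilde H(p)\le H(Y^+)+C$. Again by (22), the covariance matrix of $Y^+$ has trace at most $2\operatorname{tr}\Sigma(p)+C$. The Gaussian bound for the entropy of a random vector in $\mathbb R^\ell$ now yields (15). ∎
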